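# Intersection Formulae for Infinite Families of Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani's intersection formula for two closed sets is extended to families of any cardinality in an arbitrary Banach space. The hypothesis, called block independence, is that for some $n$, sums of normals taken from $n$ disjoint groups of sets satisfy a reverse triangle inequality with a constant smaller than $n$. A cone of normals at infinity counts as one more member of the family. Every normal to the intersection is then a weak-star summable series of normals to the sets at the same point, plus a normal at infinity. In superreflexive spaces it is enough that any two disjoint finite subfamilies be independent with a uniform constant. The formula can fail when the constant equals $n$. We apply it to marginal functions with infinitely many constraints.

## 1. Introduction

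Let $C_1$ and $C_2$ be closed subsets of a Banach space $X$, let $x_0\in C_1\cap C_2$, and let $\partial_G$ be Ioffe's approximate subdifferential. Jourani [10, Theorem 4.4] proved that

$$\partial_G d(x_0,C_1\cap C_2)\subset k\,[\partial_G d(x_0,C_1)+\partial_G d(x_0,C_2)] \tag{1.1}$$

for some $k>0$ under either of two hypotheses. The first is that $C_1$ is compactly epi-Lipschitzian at $x_0$ and

$$\partial_G d(x_0,C_1)\cap(-\partial_G d(x_0,C_2))=\{0\}. \tag{1.2}$$

The second, which goes back to Clarke and Raïssi [4], is that for each $\varepsilon>0$ there are $\delta>0$ and a neighbourhood $V$ of $x_0$ such that

$$x_i\in C_i\cap V,\quad x_i^*\in\partial_G d(x_i,C_i),\quad \|x_1^*\|+\|x_2^*\|\ge\varepsilon\ \Longrightarrow\ \|x_1^*+x_2^*\|\ge\delta. \tag{1.3}$$

For finitely many sets, it is now known that a local bound of the distance to the intersection by a multiple of the distances to the sets is sufficient; see [9, Theorem 7.13]. Our subject is the counterpart of (1.1) for $C=\bigcap_{t\in T}C_t$, where $T$ is arbitrary.

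Earlier results on infinite families are of three kinds. Some require structure. Li, Ng and Pong [12] treat convex sets, Zheng, Wei and Yao [19] uniformly subsmooth sets, and Mordukhovich and Nghia [13] differentiable constraint systems. Mordukhovich and Phan [16] and Mordukhovich and Pérez-Aros [14] treat sets in finite dimensions with a conical hull intersection property. Results of the second kind allow general closed sets but describe special classes of normals, defined through finite subfamilies. These are the rated normals of Mordukhovich and Phan [15] and the finite normals of Kruger and López [11]. Finally, Pérez-Aros [17] approximates Fréchet normals to an arbitrary intersection in an Asplund space by finite sums of normals at nearby points. That approximation is in the weak-star topology and gives no bound on the summands.

We obtain an exact formula for all approximate normals to $C$. Consider the inequality

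$$\|b_1\|+\dots+\|b_n\|\le\omega\,\|b_1+\dots+b_n\|, \tag{1.4}$$

where the $b_i$ are sums of normals, at points near $x_0$, to $n$ disjoint groups of sets. A cone of normals at infinity is treated as an additional member of the family. Our main result, Theorem 4.4, says that if (1.4) holds for one $n$ with $\omega<n$, then

$$\partial_G d(x_0,C)\subset k\sum_{t\in T}\partial_G d(x_0,C_t)+N_\infty . \tag{1.5}$$

The series are weak-star summable, and no closure or convex hull of their sums is taken. The cone $N_\infty$ is unchanged when finitely many sets are removed, and it is $\{0\}$ when $T$ is finite.

In reflexive spaces the normals at infinity can be left out of the hypothesis. In superreflexive spaces, Hilbert spaces in particular, it suffices to have (1.4) for $n=2$ with any finite constant. This is a condition of Clarke–Raïssi type between disjoint finite subfamilies. Both cases of Jourani's theorem are contained in Theorem 4.4. For finite $T$ we claim nothing beyond [9].

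The constant in (1.4) may grow with $n$. This is what separates our hypothesis from regularity conditions of the form $\sum\|x_t^*\|\le\omega\|\sum x_t^*\|$, as in [11], which already fail for the coordinate hyperplanes of $\ell^2$. The theorem covers these hyperplanes, and it covers every family of closed downward sets in $L^p$, $1<p<\infty$. It also applies in cases where $d(\cdot,C)$ is not bounded by any multiple of the distances to the finite subintersections. Section 5 gives an application to marginal functions, and Section 6 shows that $\omega<n$ cannot be relaxed to $\omega\le n$.

Throughout, spaces are real, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $U_r$ is the open ball of radius $r$ about $x_0$. Products carry the sum norm. We write $\mathrm{cl}^*$ for weak-star closure and $\sigma_A$ for the support function of $A\subset X^*$. The sets $C_t$ are closed and contain $x_0$. The letters $F$ and $G$, with or without subscripts, denote finite subsets of $T$, and $C_F=\bigcap_{t\in F}C_t$, with $C_\emptyset=X$.

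## 2. Preliminaries

We use the approximate subdifferential as in [8, 10], and put $\hat N_G(S,x)=\bigcup_{\lambda>0}\lambda\,\partial_G d(x,S)$. Clarke's subdifferential [3] is denoted by $\partial_C$. A set $S$ is *compactly epi-Lipschitzian* at $x_0$ [2], with data $(Q,\gamma)$, if $Q$ is compact, $\gamma>0$, and

$$S\cap(x_0+\gamma B)+\lambda\gamma B\subset S-\lambda Q\qquad(0<\lambda<\gamma).$$

**Theorem 2.1** [8, 10]. *Let $S$ be a closed set containing $x_0$.*

(a) *For locally Lipschitz functions, $\partial_G$ contains $0$ at local minima, satisfies $\partial_G(f+g)\subset\partial_G f+\partial_G g$, and agrees with the convex subdifferential on convex functions. Its graph is closed for the norm and weak-star topologies, and $\partial_C f=\mathrm{cl}^*\mathrm{conv}\,\partial_G f$.*

(b) *For $x\in S$, one has $[0,1]\,\partial_G d(x,S)\subset\partial_G d(x,S)\subset B^*$.*

(c) *Let $x^*\in\partial_G d(x_0,S)$, let $L$ be a finite dimensional subspace, and let $\varepsilon>0$. There are points $x\in S$ arbitrarily near $x_0$ such that $d(x+h,S)\ge\langle x^*,h\rangle-\varepsilon\|h\|$ for all small $h\in L$.*

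(d) *If $S$ is compactly epi-Lipschitzian at $x_0$, there are $r>0$ and $h_1,\dots,h_m\in X$, depending only on the data, such that $\|x^*\|\le\frac14+\max_i|\langle x^*,h_i\rangle|$ for $x\in U_r$ and $x^*\in\partial_G d(x,S)$.*

Part (c) follows from [10, (2.1)] and the compactness of the unit sphere of $L$. Part (d) is the estimate obtained in the proof of [10, Proposition 2.2].

Our hypotheses will involve only the following subcone of $\hat N_G(S,x)$:

$$N(S,x)=\{0\}\cup\{\lambda u^*:\lambda>0,\ u^*\in\partial_G d(x,S),\ \|u^*\|\ge\tfrac12\}.$$

By Theorem 2.1(b),

$$x^*\in N(S,x),\ \|x^*\|\le M\ \Longrightarrow\ x^*\in 2M\,\partial_G d(x,S). \tag{2.1}$$

Unit Fréchet normals belong to $\partial_G d(x,S)$, so $N(S,x)$ contains the Fréchet normal cone. *If $X$ is an Asplund space, $N$ may be read throughout the paper as the Fréchet normal cone.*

The next lemma is a fuzzy multiplier rule of a standard kind. We prove it because $N$ may be smaller than $\hat N_G$.

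**Lemma 2.2.** *Let $S_1,\dots,S_m\subset X$ be closed, and let $E$ be a finite, possibly empty, product of copies of $X$ and $\mathbb R$. Suppose that $\varphi$ is Lipschitz near $\bar p=(\bar y,\bar z_1,\dots,\bar z_m)$ and has a local minimum there on $E\times\prod S_i$. For each $\varepsilon>0$ there are $p$ within $\varepsilon$ of $\bar p$, points $s_i\in S_i$ within $\varepsilon$ of $\bar z_i$, and $(y^*,z_1^*,\dots,z_m^*)\in\partial_C\varphi(p)$ such that*

$$\|y^*\|\le\varepsilon,\qquad d(-z_i^*,N(S_i,s_i))\le\varepsilon\quad(i=1,\dots,m).$$

*Proof.* For Fréchet normals in an Asplund space, apply the fuzzy sum rule [7] to $\varphi$ and the indicator function of $E\times\prod S_i$.

In the general case, let $\ell$ be a Lipschitz constant of $\varphi$ and let $\delta\le\varepsilon/5$ be small. For $p=(y,z)$ and $s\in\prod S_i$ put

$$\Phi(p,s)=\varphi(p)+\mu\sum_i\|z_i-s_i\|^2 .$$

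Within distance $\delta$ of $(\bar p,\bar z)$ we have $\varphi(p)\ge\varphi(\bar p)-\ell\sum\|z_i-s_i\|$, and hence $\Phi\ge\Phi(\bar p,\bar z)-m\ell^2/(4\mu)$. For large $\mu$, Ekeland's principle [6] gives a point $(p,s)$, at distance less than $\delta$ from $(\bar p,\bar z)$, which locally minimizes $\Phi+\delta\|\cdot-(p,s)\|$ subject to $s_i\in S_i$.

Put $\lambda_i=2\mu\|z_i-s_i\|$. Near $(p,s)$ this function is $(\lambda_i+2\delta)$-Lipschitz in $s_i$. The constraints can therefore be replaced by the penalties $(\lambda_i+2\delta)d(\cdot,S_i)$. Theorem 2.1(a) yields $(y^*,z^*)\in\partial_C\varphi(p)$, functionals $w_i$ with $\|w_i\|=\lambda_i$, and $u_i^*\in\partial_G d(s_i,S_i)$ such that

$$\|y^*\|\le\delta,\qquad\|z_i^*+w_i\|\le\delta,\qquad\|w_i-(\lambda_i+2\delta)u_i^*\|\le\delta .$$

If $\lambda_i\ge4\delta$, then $\|u_i^*\|\ge\frac12$, and $-z_i^*$ is within $2\delta$ of $N(S_i,s_i)$. Otherwise $\|z_i^*\|\le5\delta$. ∎

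We say that cones $P_1,\dots,P_m\subset X^*$ *control* $S_1,\dots,S_m$ on an open set $U$ if Lemma 2.2 holds with $P_i$ in place of $N(S_i,s_i)$ whenever all the $\bar z_i$ lie in $U$.

## 3. Independence Conditions

For $t\in T$ and $r>0$ put

$$N_t(r)=\bigcup\{N(C_t,x):x\in C_t\cap U_r\}.$$

For $I\subset T$, let $P_I(r)$ be the cone of finite sums $\sum_{t\in I}v_t$ with $v_t\in N_t(r)$, and let $P_\emptyset(r)=\{0\}$. Each set contributes at most one normal to such a sum, so $P_I(r)$ need not be convex. The *normals at infinity* are defined by

$$A(r)=\bigcap_F\mathrm{cl}^*\big(P_{T\setminus F}(r)\cap B^*\big),\qquad N_\infty(r)=\mathrm{cl}^*(\mathbb R_+A(r)),\qquad N_\infty=\bigcap_{r>0}N_\infty(r).$$

We regard $\infty$ as an extra index, so that $P_I(r)$ is defined for all $I\subset T\cup\{\infty\}$. Adjoining limit objects to an index set is a familiar device for convex suprema; see [5].

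**Definition 3.1.** Let $\omega_r(n)$ be the least $\omega\in[1,+\infty]$ such that (1.4) holds whenever $I_1,\dots,I_n\subset T\cup\{\infty\}$ are pairwise disjoint and $b_i\in P_{I_i}(r)$. Define $\omega_r^0(n)$ in the same way, using only subsets of $T$.

(a) The family is *block independent* at $x_0$ if $\omega_r(n)<n$ for some $r$ and $n$.

(b) The family is *independent* at $x_0$ if $N_\infty$ contains no line and

$$x_t^*\in\hat N_G(C_t,x_0),\quad\sum_t\|x_t^*\|<\infty,\quad-\sum_t x_t^*\in N_\infty\ \Longrightarrow\ x_t^*=0\text{ for all }t.$$

For two sets, (b) is condition (1.2), by [10, Proposition 3.3].

The number $\omega_r(n)$ is nondecreasing in $r$ and in $n$. Arranging $mn$ blocks in $m$ groups of $n$ gives $\omega_r(mn)\le\omega_r(m)\omega_r(n)$, as in the classical theory of $B$-convex spaces. Hence, if $\omega_r(n)<n$ for some $n$, then

$$\omega_r(m)<\infty\ \text{ for all }m,\qquad\liminf_{m\to\infty}\omega_r(m)/m=0. \tag{3.1}$$

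We also need the sets

$$D_F(r)=\mathrm{cl}^*\mathrm{conv}\big(P_{T\setminus F}(r)\cap B^*\big),\qquad H_F(r)=D_F(r)+\big(N_\infty(r)\cap B^*\big).$$

They are convex and weak-star compact, contain $0$, and decrease as $F$ grows or $r$ decreases.

**Lemma 3.2.** (a) *The set $A(r)$ is convex, $\sigma_{A(r)}=\inf_F\sigma_{D_F(r)}$, and $\bigcap_F H_F(r)\subset N_\infty(r)$.*

(b) *If $X$ is reflexive, then $N_\infty(r)$ lies in the norm closure of $P_{T\setminus F}(r)$ for every $F$.*

*Proof.* (a) Let $a,a'\in A(r)$ and fix $F$. Approximate $a$ in the weak-star topology by some $v\in P_G(r)\cap B^*$ with $G\cap F=\emptyset$. Then approximate $a'$ by some $v'\in P_{T\setminus(F\cup G)}(r)\cap B^*$. Convex combinations of $v$ and $v'$ lie in $P_{T\setminus F}(r)\cap B^*$, so $A(r)$ is convex.

The formula for $\sigma_{A(r)}$ holds because $A(r)$ is the intersection of a decreasing net of weak-star compact sets. It gives $\bigcap_F D_F(r)=A(r)$. By compactness again,

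$$\bigcap_F H_F(r)=A(r)+(N_\infty(r)\cap B^*)\subset N_\infty(r).$$

(b) We use Whitley's construction [18]. Let $a\in A(r)$. Choose inductively $v_n\in P_{T\setminus F}(r)\cap B^*$, with pairwise disjoint sets of indices, and increasing finite sets $Q_n\subset B$, such that

- $\|y^*\|\le2\max_{h\in Q_n}|\langle y^*,h\rangle|$ on the span of $a,v_1,\dots,v_n$;
- $|\langle v_{n+1}-a,h\rangle|<1/n$ for $h\in Q_n$.

Let $v$ be a weak cluster point of $(v_n)$. Then $v-a$ lies in the closed span of $a,v_1,v_2,\dots$ and vanishes on $\bigcup Q_n$, so $v=a$. By Mazur's theorem, $a$ is a norm limit of convex combinations of the $v_n$. These belong to $P_{T\setminus F}(r)$, because the sets of indices are disjoint. Finally, the weak-star and norm closures of the convex cone $\mathbb R_+A(r)$ coincide. ∎

**Lemma 3.3.** *Let $M>0$ and let $(r_j)$ be a net tending to $0$. For each $j$ let $v_t^j\in N_t(r_j)$, $t\in T$, with finitely many nonzero terms and $\|\sum_{t\in F}v_t^j\|\le M$ for all $F$. Suppose that $(w^j)$ lies eventually in $MH_F(r)$ for each $F$ and $r$, and that $\sum_t v_t^j+w^j\to x^*$ weak-star.*

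*Then, along a subnet, $v_t^j\to x_t^*\in2M\,\partial_G d(x_0,C_t)$ weak-star for every $t$, and*

$$\Big\|\sum_{t\in F}x_t^*\Big\|\le M,\qquad x^*-\sum_{t\in F}x_t^*\in2MH_F(r)\qquad\text{for all }F,\ r. \tag{3.2}$$

*Any family $(x_t^*)$ satisfying (3.2) is weak-star summable, and $x^*-\sum_t x_t^*\in N_\infty$.*

*Proof.* Tychonoff's theorem gives the subnet. The limits lie in $2M\partial_G d(x_0,C_t)$ by (2.1) and Theorem 2.1(a). Since $\sum_{t\notin F}v_t^j\in MD_F(r)$ when $r_j\le r$, we obtain (3.2) in the limit.

The first relation in (3.2) gives $\sum_t|\langle x_t^*,h\rangle|\le2M\|h\|$ for all $h$, which proves summability. The second then gives $x^*-\sum_t x_t^*\in2M\bigcap_F H_F(r)\subset N_\infty(r)$ for every $r$. ∎

**Proposition 3.4.** *Each of the following conditions implies block independence at $x_0$:*

(i) *$T=\{1,2\}$ and (1.3) holds.*

(ii) *The family is independent at $x_0$, and all its sets, except possibly one, are compactly epi-Lipschitzian at $x_0$ with the same data.*

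(iii) *$X$ is reflexive and $\omega_r^0(n)<n$ for some $r$ and $n$.*

(iv) *$X$ is reflexive, $X^*$ has finite cotype, and $\omega_r^0(2)<\infty$ for some $r$.*

The assumptions on $X$ in (iv) hold in every superreflexive space.

*Proof.* (i) Take $\delta$ and $U_r\subset V$ from (1.3) with $\varepsilon=\frac12$. Let $b_i\in N_i(r)$, not both zero. By Theorem 2.1(b), after a common rescaling we have $b_i\in\partial_G d(x_i,C_i)$ with $x_i\in C_i\cap U_r$, and $\frac12\le\|b_1\|+\|b_2\|\le2$. Thus $\|b_1\|+\|b_2\|\le(2/\delta)\|b_1+b_2\|$, and $\omega_r$ is bounded.

(ii) Let $t_0$ be the exceptional index, or any index if there is none. Theorem 2.1(d) gives $r_0>0$ and $h_1,\dots,h_m$ with

$$\|x^*\|\le2\max_i|\langle x^*,h_i\rangle|\qquad(x^*\in N_t(r_0),\ t\in T\setminus\{t_0\}). \tag{3.3}$$

Consider the weak-star compact set

$$W=\bigcap_{F,r}\mathrm{cl}^*\{x^*:\|x^*\|=1,\ x^*\in N_t(r)\text{ for some }t\in T\setminus F\}.$$

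It lies in $N_\infty$, and $0\notin W$ by (3.3). If $0$ belonged to $\mathrm{cl}^*\mathrm{conv}\,W$, it would be an extreme point of that set, since $N_\infty$ contains no line. Milman's theorem would then give $0\in W$. Hence some $h\in X$ satisfies $\langle\cdot,h\rangle>1$ on $W$. By compactness there are $F_0\ni t_0$ and $r_1>0$ with

$$\|x^*\|\le\langle x^*,h\rangle\qquad(x^*\in N_t(r_1),\ t\notin F_0). \tag{3.4}$$

This inequality defines a weak-star closed convex cone, so it also holds for $t=\infty$.

Suppose that $\omega_r$ is unbounded for every $r$. Then there are finitely supported families $v_t^j\in N_t(1/j)$, $t\in T\cup\{\infty\}$, with $\sum_t\|v_t^j\|=1$ and $\|\sum_t v_t^j\|\to0$. Apply Lemma 3.3 with $M=1$, $w^j=v_\infty^j$ and $x^*=0$. The limits satisfy $\sum\|x_t^*\|\le1$, so they all vanish by independence.

Along the subnet, (3.3) gives $\|v_t^j\|\to0$ for $t\in F_0\setminus\{t_0\}$. By (3.4), with $\infty$ included in the sums,

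$$\sum_{t\notin F_0}\|v_t^j\|\le\Big\langle\sum_t v_t^j,h\Big\rangle-\sum_{t\in F_0}\langle v_t^j,h\rangle\to0 .$$

It follows that $\|v_{t_0}^j\|\to0$ as well, contrary to the normalization.

(iii) By Lemma 3.2(b), a term from $N_\infty(r)$ in (1.4) can be approximated in norm by sums over indices not otherwise used. Hence $\omega_r=\omega_r^0$.

(iv) Let $X^*$ have cotype $q<\infty$ with constant $\kappa$. For $b_i$ taken from disjoint subsets of $T$, grouping the terms by sign gives

$$\Big(\sum\|b_i\|^q\Big)^{1/q}\le\kappa\max_\pm\Big\|\sum\pm b_i\Big\|\le\kappa\,\omega_r^0(2)\Big\|\sum b_i\Big\|.$$

So $\omega_r^0(n)\le\kappa\,\omega_r^0(2)\,n^{1-1/q}$, and (iii) applies. ∎

## 4. Intersection Formulae

The first lemma allows us to approach one set while keeping the distances to finitely many others below prescribed levels. Its proof is the usual argument by Ekeland's principle, as in [10, Proposition 4.1], with weights.

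**Lemma 4.1.** *Let $P_1,\dots,P_m$ control closed sets $S_1,\dots,S_m$ on $U_s$, where $x_0\in\bigcap S_i$. Let $\theta_i>0$ satisfy*

$$\sum\theta_i\|b_i\|\le\Big\|\sum b_i\Big\|\qquad\text{for all }b_i\in P_i .$$

*Suppose that $a_i\ge0$, $0\le\tau<\tau'$, $\|x-x_0\|+\tau'<s/2$, and $d(x,S_i)\le a_i+\theta_i\tau$ for all $i$. Then some $x'$ satisfies $\|x'-x\|\le\tau'$ and $d(x',S_i)\le a_i$ for all $i$.*

*Proof.* Put $\psi(u)=\max_i\theta_i^{-1}(d(u,S_i)-a_i)^+$ and fix $\gamma\in(\tau/\tau',1)$. Since $\psi(x)\le\tau$, Ekeland's principle gives $x'$ within $\tau'$ of $x$ which minimizes $\psi+\gamma\|\cdot-x'\|$. Suppose that $\psi(x')>0$.

The convex function

$$\Psi(u,z)=\max_i\theta_i^{-1}(\|u-z_i\|-a_i)^++\gamma\|u-x'\|$$

has infimum $\psi(x')$ on $X\times\prod S_i$. The infimum is approached with $u=x'$ and with $z_i$ almost nearest to $x'$. For small $\varepsilon$, Ekeland's principle gives a minimizer $(u,z)$ of $\Psi+\varepsilon\|\cdot-(u,z)\|$ within $\varepsilon$ of such a point. As $x_0\in S_i$ and $\|x'-x_0\|<s/2$, we may assume $z_i\in U_s$.

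We use the control property at $(u,z)$. The maximum is positive near this point, so every active norm is evaluated at a nonzero vector. We obtain $w_i\in X^*$ and $b_i\in P_i$ with

$$\sum\theta_i\|w_i\|=1,\qquad\Big\|\sum w_i\Big\|\le\gamma+2\varepsilon,\qquad\|b_i-w_i\|\le3\varepsilon .$$

Then $1-3\varepsilon\sum\theta_i\le\gamma+(3m+2)\varepsilon$, which is false for small $\varepsilon$. ∎

To pass from finite subfamilies to the whole family, define

$$c_F(x)=\sup_{G\subset T\setminus F}d(x,C_G),\qquad c=c_\emptyset,\qquad Z=\{x:\inf_F c_F(x)=0\}.$$

The functions $c_F$ are $1$-Lipschitz, decrease as $F$ grows, and satisfy $0\le c_F\le d(\cdot,C)$. Thus $Z$ is closed and contains $C$. Also, $c(x)=0$ exactly when $x\in C$.

**Lemma 4.2.** *Suppose that $\omega_r(n)<n$ for some $n$.*

(a) *The cones $P_{F_1}(r),\dots,P_{F_m}(r)$ control $C_{F_1},\dots,C_{F_m}$ on $U_{r/2}$.*

(b) *For $x\in U_{r/8}$, one has $\partial_C c_F(x)\subset D_F(r)$ and $\partial_C d(x,Z)\subset N_\infty(r)$.*

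(c) *The cones $P_{F_1}(r),\dots,P_{F_m}(r),N_\infty(r)$ control $C_{F_1},\dots,C_{F_m},Z$ on $U_{r/8}$.*

*Proof.* (a) Let $F\ne\emptyset$. By Lemma 2.2, the cones $N_t(r)$, $t\in F$, control the sets $C_t$ on $U_r$. Lemma 4.1, with $a_t=0$ and $\theta_t=1/\omega_r(|F|)$, gives

$$d(z,C_F)\le\omega_r(|F|)\max_{t\in F}d(z,C_t)$$

near each point of $C_F\cap U_{r/2}$.

Now let $\varphi$ have a local minimum on $E\times\prod C_{F_i}$ at a point with all $\bar z_i\in U_{r/2}$. For large $\mu$, the function

$$\varphi(y,z)+\mu\sum_i\sum_{t\in F_i}\|z_i-s_{it}\|$$

has a local minimum at $(\bar y,\bar z)$, $s_{it}=\bar z_i$, subject only to $s_{it}\in C_t$. Apply Lemma 2.2 and Clarke's sum rule. We get a subgradient $(y^*,z^*)$ of $\varphi$ at a nearby point and functionals $w_{it}$ such that $y^*$, $z_i^*+\sum_t w_{it}$ and $d(w_{it},N_t(r))$ are as small as we wish. This proves (a).

(b) Let $x,x+h\in U_{r/4}$ and $G\subset T\setminus F$. Put $\sigma=\sigma_{D_F(r)}(h)\ge0$ and $g(s)=d(x+sh,C_G)$. We claim that $\lambda:=g'(s_0)\le\sigma$ at each point $s_0\in(0,1)$ where $g$ is differentiable.

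If $g(s_0)=0$, then $\lambda=0$. Otherwise let $\varepsilon>0$ be small. For a short compact interval $J$ centred at $s_0$, the infimum of

$$\|x+sh-z\|-\lambda(s-s_0)+\varepsilon|s-s_0|$$

over $J\times C_G$ is $g(s_0)$. It is approached with $s=s_0$ and with $z$ almost nearest to $x+s_0h$. By Ekeland's principle, a convex $\varepsilon$-Lipschitz perturbation of this function has a minimizer with $s$ interior to $J$, $z\in U_{r/2}$ and $x+sh\ne z$. By (a), there is a unit functional $w$ with

$$|\langle w,h\rangle-\lambda|\le3\varepsilon,\qquad d(w,P_G(r))\le2\varepsilon .$$

Letting $\varepsilon\to0$ proves the claim.

Integrating and taking the supremum over $G$, we find

$$c_F(x+h)\le c_F(x)+\sigma_{D_F(r)}(h)\qquad(x,x+h\in U_{r/4}). \tag{4.1}$$

This gives the first inclusion.

Next let $\sigma_{A(r)}(h)\le0$ and $s\ge0$. By (4.1) and Lemma 3.2(a), $z+sh\in Z$ whenever $z\in Z$ and $z,z+sh\in U_{r/4}$. Hence, for $x\in U_{r/8}$, we have $d(u+sh,Z)\le d(u,Z)$ for $u$ near $x$ and small $s$. Every element of $\partial_C d(x,Z)$ is therefore nonpositive at $h$. The bipolar theorem gives the second inclusion.

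(c) By (b), $N(Z,z)\subset N_\infty(r)$ for $z\in Z\cap U_{r/8}$. Repeat the proof of (a) with $Z$ as an additional block consisting of one set. ∎

The next proposition is the central step. Correcting finitely many constraints may damage the others. We therefore make the correction in $n$ short moves and freeze the damage after each move. The damage then lies in disjoint blocks, each with an error of order $1/n$, and (3.1) makes the total small.

**Proposition 4.3.** *Suppose that $\omega_r(n)<n$ for some $n$, and put $K=\omega_r(2)$. There is an open neighbourhood $V$ of $x_0$ such that*

$$d(x,C)\le6Kc(x)+(6K+1)\,d(x,Z)\qquad(x\in V) \tag{4.2}$$

*and, for every $F$,*

$$d(x,C)\le7K^2\,[c_F(x)+d(x,Z)]\qquad(x\in V\cap C_F). \tag{4.3}$$

*Proof.* Let $G_1,\dots,G_m$ be pairwise disjoint. Lemmas 4.1 and 4.2(a) give

$$d(x,C_{G_1\cup\dots\cup G_m})\le\omega_r(m)\max_i d(x,C_{G_i}), \tag{4.4}$$

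provided that $x\in U_{r/32}$ and the right side is less than $r/32$.

*Claim.* Let $x\in Z$ and $\rho>0$ satisfy $c(x)\le\rho$ and $\|x-x_0\|+6K\rho<r/32$. Then some $x'\in Z$ satisfies $\|x'-x\|\le3K\rho$ and $c(x')\le\rho/2$.

By (3.1), choose $n$ with $12K\omega_r(n+2)\le n$, and put $\eta=3K\rho/n$. We construct points $y_0=x,y_1,\dots,y_n$ in $Z$ with $\|y_{j+1}-y_j\|\le\eta$, and pairwise disjoint sets $G_0,\dots,G_n$. With $F_j=G_0\cup\dots\cup G_j$, they will satisfy

$$d(y_j,C_{G_0})\le\rho(1-j/n),\qquad d(y_j,C_{G_i})\le2\eta\quad(1\le i\le j),\qquad c_{F_j}(y_j)\le\eta. \tag{4.5}$$

Since $x\in Z$, there is $G_0$ with $c_{G_0}(x)\le\eta$. Then (4.5) holds for $j=0$.

Assume (4.5) for some $j<n$. By Lemma 4.2(c), the cones $P_{G_0}(r),\dots,P_{G_j}(r),N_\infty(r)$ control $C_{G_0},\dots,C_{G_j},Z$ on $U_{r/8}$. If one element is taken from each cone, the norm of each is at most $K$ times the norm of their sum. So Lemma 4.1 applies with weight $1/(2K)$ for $C_{G_0}$ and weight $1/(2K(j+1))$ for each of the other $j+1$ sets. We take $\tau=2K\rho/n$, $\tau'=\eta$, and the levels

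$$\rho\big(1-(j+1)/n\big)\ \text{ for }C_{G_0},\qquad2\eta\ \text{ for }C_{G_1},\dots,C_{G_j},\qquad0\ \text{ for }Z.$$

This gives $y_{j+1}\in Z$, within $\eta$ of $y_j$, which respects these levels.

Since $y_{j+1}\in Z$, we can choose $G_{j+1}\subset T\setminus F_j$ with $c_{F_{j+1}}(y_{j+1})\le\eta$. Moreover,

$$d(y_{j+1},C_{G_{j+1}})\le c_{F_j}(y_{j+1})\le c_{F_j}(y_j)+\eta\le2\eta .$$

The induction is complete.

Put $x'=y_n$, so that $x'\in C_{G_0}$ and $\|x'-x\|\le3K\rho$. For any $G$, apply (4.4) to the $n+2$ blocks $G_0,\dots,G_n,G\setminus F_n$. This yields

$$d(x',C_G)\le2\eta\,\omega_r(n+2)\le\rho/2,$$

and the claim is proved.

The pair $(x',\rho/2)$ again satisfies the hypotheses of the claim. Iteration gives a Cauchy sequence whose limit is a zero of $c$ within $6K\rho$ of $x$. Since $c(x)\le\|x-x_0\|$, we conclude that $d(x,C)\le6Kc(x)$ for all $x\in Z$ near $x_0$. For general $x$ near $x_0$, apply this at almost nearest points of $Z$. As $c$ is $1$-Lipschitz, (4.2) follows.

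Finally, take $V\subset U_{r/(32K)}$ and $x\in V\cap C_F$. For any $G$, (4.4) for the blocks $F$ and $G\setminus F$ gives $d(x,C_G)\le Kc_F(x)$. Thus $c(x)\le Kc_F(x)$, and (4.3) follows from (4.2). ∎

**Theorem 4.4.** *Let $(C_t)_{t\in T}$ be closed subsets of a Banach space $X$, block independent at $x_0\in C=\bigcap_t C_t$. This holds, in particular, under any of the conditions of Proposition 3.4. Take $r$ as in Definition 3.1(a) and put $k=40\,\omega_r(2)^3$. Then every $x^*\in\partial_G d(x_0,C)$ can be written as*

$$x^*=\sum_{t\in T}x_t^*+q^*,\qquad x_t^*\in k\,\partial_G d(x_0,C_t),\quad q^*\in N_\infty .$$

*The family $(x_t^*)$ is weak-star summable, and its finite partial sums have norm at most $k$. If $X$ is reflexive, it is summable in norm.*

*Proof.* Let $K$ and $V$ be as in Proposition 4.3. Consider triples $j=(F,L,\varepsilon)$, where $L$ is a finite dimensional subspace of $X$ and $0<\varepsilon\le\min(r,1)$. Direct them by increasing $F$ and $L$ and decreasing $\varepsilon$. Lemma 4.2 holds with $\varepsilon$ in place of $r$, and $c_F$ and $Z$ do not depend on the radius.

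Fix $j$. By Theorem 2.1(c), there is $x\in C\cap V\cap U_{\varepsilon/8}$ such that the $3$-Lipschitz function

$$y\mapsto d(y,C)-\langle x^*,y-x\rangle+\varepsilon\|y-x\|$$

is nonnegative near $x$ on $x+L$. After adding $3d(y-x,L)$, it is nonnegative on a full neighbourhood of $x$. By (4.3), the function

$$\varphi(y)=7K^2[c_F(y)+d(y,Z)]-\langle x^*,y-x\rangle+\varepsilon\|y-x\|+3d(y-x,L),$$

which vanishes at $x$, has a local minimum there on $C_F$.

Lemma 4.2(a), (b) and Clarke's sum rule now give

$$v^j=\sum_{t\in F}v_t^j\in P_F(\varepsilon),\qquad w^j\in7K^2H_F(\varepsilon),\qquad l^j\in L^\perp\cap3B^*,$$

with $\|v^j+w^j+l^j-x^*\|\le2\varepsilon$. Hence $v^j+w^j\to x^*$ weak-star, and $\|v^j\|\le14K^2+6\le20K^2$. By the definition of $K$, every partial sum of the $v_t^j$ has norm at most $M=20K^3$. Lemma 3.3 gives the required representation.

If $X$ is reflexive, then $X^*$ contains no copy of $c_0$. A family with bounded finite partial sums is then summable in norm, by the Bessaga–Pełczyński theorem [1]. ∎

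**Corollary 4.5.** *If the family is block independent at $x_0$, then, with weak-star sums,*

$$\hat N_G(C,x_0)\subset\sum_{t\in T}\hat N_G(C_t,x_0)+N_\infty .$$

**Corollary 4.6.** *Under the same hypothesis, the conclusion of Theorem 4.4 holds with $\partial_C$ in place of $\partial_G$ on both sides, with the same $k$ and $N_\infty$.*

*Proof.* Let $M=k/2$. The pairs $(x^*,(x_t^*))$ in $B^*\times\prod_t k\,\partial_C d(x_0,C_t)$ which satisfy (3.2) form a convex set, compact in the product of the weak-star topologies. By the proof of Theorem 4.4, its projection on the first factor contains $\partial_G d(x_0,C)$. The projection therefore contains $\partial_C d(x_0,C)$. Apply the last assertion of Lemma 3.3. ∎

For the following class no qualification condition has to be checked.

**Corollary 4.7.** *Let $X=L^p(\mu)$ with $1<p<\infty$. Suppose that each $C_t$ is closed and downward, that is, $C_t-X_+\subset C_t$. Then (1.5) holds at every $x_0\in C$, with series summable in norm.*

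*Proof.* The functions $d(\cdot,C_t)$ are nondecreasing for the order of $X$. So all the cones $N_t(r)$, including $N_\infty(r)$, consist of nonnegative elements of $L^q(\mu)$, where $1/p+1/q=1$. Such elements satisfy $\sum\|b_i\|^q\le\|\sum b_i\|^q$. Hölder's inequality gives $\omega_r(n)\le n^{1/p}$. ∎

## 5. Marginal Function

Let $Y$ be a Banach space and let $f:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Let $\Gamma_t$, $t\in T$, be multivalued functions from $X$ to $Y$ with closed graphs. Put

$$m(x)=\inf\{f(x,y):y\in\Gamma_t(x)\text{ for all }t\in T\},$$

and let $M(x)$ be the set of minimizers. We assume that $m(x_0)$ is finite. We also keep the stability condition of [10, (5.2)]: there are a compact set $Q\subset Y$ and a function $p$, with $p(x)\to0$ as $x\to x_0$, such that

$$\emptyset\ne M(x)\subset Q+p(x)B_Y\qquad\text{for }x\text{ near }x_0. \tag{5.1}$$

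As in [10], $u^*\in\hat\partial_G m(x_0)$ means that $(u^*,-1)\in\hat N_G(\operatorname{epi}m,(x_0,m(x_0)))$. The singular subdifferential $\hat\partial_G^\infty$ is defined with $0$ in place of $-1$. The next result extends [10, Theorem 5.1] from one constraint to any number.

**Theorem 5.1.** *Assume (5.1). Suppose that, for each $y_0\in M(x_0)$, the family consisting of $\operatorname{epi}f$ and the sets $\operatorname{Gr}\Gamma_t\times\mathbb R$ is block independent at $(x_0,y_0,m(x_0))$. Let $N_\infty^{y_0}$ be the projection on $X^*\times Y^*$ of its cone of normals at infinity. Then, with weak-star sums,*

$$\hat\partial_G m(x_0)\times\{0\}\subset\bigcup_{y_0\in M(x_0)}\Big[\hat\partial_G f(x_0,y_0)+\sum_{t\in T}\hat N_G(\operatorname{Gr}\Gamma_t,(x_0,y_0))+N_\infty^{y_0}\Big].$$

*The same inclusion holds with $\hat\partial_G^\infty$ in place of $\hat\partial_G$ on both sides.*

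*Proof.* Let $S$ be the intersection of the family, and let $(u^*,\beta)\in\hat N_G(\operatorname{epi}m,(x_0,m(x_0)))$. Under (5.1), Lemma 5.2 of [10] provides $y_0\in M(x_0)$ with

$$(u^*,0,\beta)\in\hat N_G(S,(x_0,y_0,m(x_0))).$$

Decompose this normal by Corollary 4.5. Normals to $\operatorname{Gr}\Gamma_t\times\mathbb R$ have last component zero, and hence so do the normals at infinity. The normal to $\operatorname{epi}f$ therefore has last component $\beta$. Take $\beta=-1$ and $\beta=0$. ∎

## 6. Comparison of Independence Conditions

In all the examples $x_0=0$. For convex sets, $N$ and $\hat N_G$ are the normal cone of convex analysis. We begin with a class of families for which block independence is necessary as well as sufficient.

**Example 6.1.** Let $X=\ell^2$, let $(a_n)$ be a Schauder basis of $X^*$, and put $C_n=\ker a_n$. Then $C=\{0\}$, $N_n(r)=\mathbb Ra_n$, and

$$N_\infty(r)\subset\bigcap_m\overline{\operatorname{span}}\{a_n:n>m\}=\{0\}.$$

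If (1.5) holds, every functional is an unconditionally convergent series in the $a_n$, so the basis is unconditional. Conversely, an unconditional basis has uniformly bounded coordinate projections. Then $\omega_r^0(2)<\infty$, and Proposition 3.4(iv) applies.

Thus (1.5) is here equivalent to block independence. It fails for conditional bases, which exist [1], although every finite subfamily satisfies it. For an orthonormal basis, $\omega_r(n)=\sqrt n$, so block independence does not force $\omega_r$ to be bounded.

The inequality $\omega_r(n)<n$ has to be strict.

**Example 6.2.** Let $X=\mathbb R\times\ell^1$ with the norm $|s|+\max(\|z^+\|_1,\|z^-\|_1)$. The dual norm of $(\alpha,a)$ is $\max(|\alpha|,\ \sup a^++\sup a^-)$. Put

$$C_0=\Big\{(s,z):s^2\le\sum_n z_n\Big\},\qquad C_n=\{(s,z):z_n\le0\}\quad(n\ge1).$$

Let $r\le\frac12$. The normals are $\lambda_0(2s,-\mathbf 1)$ with $|s|<\frac12$, and $\lambda_n(0,e_n)$, where all $\lambda_n\ge0$. Bounded sums over indices tending to infinity are weak-star null, so $N_\infty(r)=\{0\}$. A finite sum of normals has norm $\max_{n\ge0}\lambda_n$. Hence $\omega_r(n)=n$ for every $n$.

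Here $C=\{0\}$, so $(1,0)\in\partial_G d(0,C)$. But all normals to the sets at $0$ have first component zero, so (1.5) fails.

In no nonreflexive space can the normals at infinity be left out of the hypothesis.

**Example 6.3.** Let $X$ be nonreflexive and write $X=\mathbb R^2\oplus E$, with points $(s,y,z)$. By the Banach–Dieudonné theorem, an element of $E^{**}\setminus E$ is not weak-star continuous at $0$ on $B_{E^*}$. So there is $\xi\in E^{**}$ such that $0$ is in the weak-star closure of

$$\Lambda=\{a\in B_{E^*}:\langle\xi,a\rangle\ge1\}.$$

Put $C_0=\{s\ge y^2\}$ and $C_a=\{s\le\langle a,z\rangle\}$ for $a\in\Lambda$. A finite sum of normals has the form

$$v=\lambda_0(-1,2y,0)+\sum\lambda_a(1,0,-a),\qquad\lambda_0,\lambda_a\ge0.$$

Applying $\xi$ to the last component bounds $\sum\lambda_a$ by a multiple of $\|v\|$. The first component then bounds $\lambda_0$ in the same way. Thus $\omega_r^0$ is bounded.

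On $C$ we have $y^2\le s\le\inf_{a\in\Lambda}\langle a,z\rangle\le0$, so $(0,1,0)$ is normal to $C$. Every functional on the right of (1.5) has second component zero, so (1.5) fails.

The last example shows that Theorem 4.4 applies where the usual metric qualification condition fails. It also shows that neither $d(x,Z)$ in (4.2) nor $N_\infty$ in (1.5) can be omitted.

**Example 6.4.** In $\ell^2$, with coordinates $(s,w_1,w_2,\dots)$, let

$$C_n=\Big\{(s,w):(s^+)^2+\inf_{j\ge n}w_j\le0\Big\}.$$

These sets are closed and downward, so Corollary 4.7 applies. Since $\inf_{j\ge n}w_j$ increases to $0$, we have $C=\{s\le0\}$. For $s>0$, the point $(s,-s^2e_n)$ lies in $C_1\cap\dots\cap C_n$. Hence

$$\sup_F d((s,0),C_F)\le s^2,\qquad\text{while}\qquad d((s,0),C)=s .$$

A change of $s$ at a point of $C_n$ can be compensated by lowering a single $w_j$ by slightly more than the increase of $(s^+)^2$. So $\pm(1,0)$ are Clarke tangents to $C_n$ at $0$, and all normals to $C_n$ at $0$ have first component zero. Any representation of the normal $(1,0)$ to $C$ therefore needs a nonzero term from $N_\infty$.

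*Remark.* We have not decided whether the cotype assumption in Proposition 3.4(iv) is needed for (1.5). The spaces in Examples 6.2 and 6.3 are not reflexive.
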